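# How Much of the Reward Can Reach the Workers? Deterministic Truthful Task Allocation under a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

A project consists of $m\ge2$ consecutive tasks with a common deadline $d$. Each task has $k$ candidates, whose execution time distributions are private. Splitting the project's value equally among all candidates is truthful, but leaves the assigned team only a $1/k$ share. We ask what fraction of the optimal expected value can be guaranteed to that team by a deterministic, incentive compatible mechanism with nonnegative expected rewards and no expected deficit. Any assignment rule is allowed. For fixed $m$ and fixed $d\ge 2m-1$, the answer is $k^{-1/m}$ up to logarithmic factors. Our mechanism loses a factor in success probability that depends only on $m$ and $d$. Some loss is necessary, since optimal assignments allow only $O(1/k)$. For fixed $m$ and $k$, the answer tends to exactly $1/k$ as $d\to\infty$. Equal split is therefore worst-case optimal in the limit of long deadlines.

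## Introduction

A reward scheme for a team project must find out who is good at each task, and it should pay the people who then do the work. Zhao, Huang, Cohen and Grinshpoun (2019) studied this problem as a coalitional game. Each of $n$ players knows the distribution of her own execution time, and a coalition's value is its best chance of meeting a deadline. They considered three truthful mechanisms.

- **SEVB** pays each assigned player her Shapley value in expectation and gives bonuses to the others. Under an extra assumption on the distributions, they bound its total payment by a multiple of the project's expected value. The multiple grows linearly in $n$.
- **VCGEV** pays only the assigned players, but may pay them nothing.
- **Equal split** pays out exactly the value produced, but most of it goes to idle players.

In this paper we determine how far this can be improved by any deterministic mechanism, including one that sometimes assigns a worse team. We consider $m\ge2$ tasks with $k\ge2$ candidates each and place no ordering assumption on the distributions. The *team share* of a mechanism is the fraction of the optimal expected value that it guarantees to the assigned team. Let $\rho^*(m,k,d)$ be the best share among deterministic, incentive compatible mechanisms with nonnegative expected rewards and no expected deficit. We prove the following.

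1. For fixed $m$ and fixed $d\ge2m-1$,
$$\Omega\big(k^{-1/m}/\log^2k\big)\le\rho^*(m,k,d)\le O\big(k^{-1/m}\log k\big)$$
(Theorems 1 and 2). The mechanism we construct loses a factor of at most $2^{m-1}\binom{d-1}{m-1}$ in success probability.
2. For fixed $m$ and $k$, $\lim_{d\to\infty}\rho^*(m,k,d)=1/k$ (Theorem 3).
3. Suppose the assigned team must receive its total Shapley value, and a large enough constant loss in success probability is allowed. For fixed $m$ and $d\ge2m-1$, the least overpayment factor is then $n^{1/m}$ up to logarithmic factors. With optimal assignments it is at least linear in $n$ (Corollary 1).

The exponent has a simple explanation. A player who barely wins earns little more than she would earn idle, and idle pay cannot depend on her own report. So the mechanism has to guess, from the other reports, who the narrow winner is. It can place her teammates' winning thresholds on grids of spacing $1/K$ that are shifted according to her identity. Then either a teammate clears a threshold by $1/K$ and can be paid for that margin, or the $m-1$ teammates' reports narrow the $k$ candidates down to about $k/K^{m-1}$. The two cases balance at $K=k^{1/m}$. With a long deadline, the distributions have room for decoys that hide this signal.

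Our guarantees are multiplicative, like those of Zhao et al. Our hard instances have very small success probabilities.

### Related Work

The closest work is that of Zhao et al. (2019). Their bounds concern particular mechanisms, and we know of no published bound that covers all deterministic mechanisms in their model. Paying according to observed execution goes back to Nisan and Ronen (2001) and Porter et al. (2008). Stein et al. (2011) and Conitzer and Vidali (2014) treat uncertain durations.

Our objective is related to money burning. Hartline and Roughgarden (2008) showed that lotteries leave bidders an optimal $\Theta(1/\log n)$ fraction of the welfare in a single-item auction. Ezra, Schoepflin and Shaulker (2024) extended this to multi-parameter auctions. Redistribution mechanisms (Guo and Conitzer 2009; Moulin 2009; de Clippel et al. 2014) pay losers as we do, but count those payments towards the objective. We allow no lotteries and count only what the workers receive.

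Several of our tools are borrowed. Shifted geometric price grids come from Goldberg and Hartline (2003). Aggarwal et al. (2005) derandomized auctions through hat guessing and integral flows, and Butler et al. (2008) describe hat strategies on the hypercube. Walsh (2023) draws a mechanism's randomness from the agents' play. Ramsey-type arguments appear in lower bounds by Christodoulou, Koutsoupias and Kovács (2023) and Feldman (2026). We use the theorem of Hales and Jewett (1963) and a block-by-block argument in the style of Shelah (1988).

## The Model

There are $m\ge2$ tasks, to be executed in order, and an integer deadline $d\ge m$. The player set $N$ is partitioned into groups $N_1,\dots,N_m$ of size $k\ge2$, so $n=mk$. Only players in $N_g$ can execute task $g$. A *team* has one player from each group.

Player $i$'s execution time $E_i$ has a private distribution $f_i$, with finite support in the positive integers. Times are independent and players are risk neutral. The project yields $1$ if the total time is at most $d$, and $0$ otherwise. For a team $T$ and a coalition $S$, put
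$$p(T,f)=\Pr\Big[\sum_{i\in T}E_i\le d\Big],\qquad v(S,f)=\max_{T\subseteq S}p(T,f),$$
with $v(S,f)=0$ if $S$ contains no team.

**Definition 1.** A (deterministic) **mechanism** maps each report profile $f'$ to a team $\pi(f')$. It gives every player a real reward, which may depend on $f'$ and on the realized times of the members of $\pi(f')$.

Let $U_i(f)$ be $i$'s expected reward when the true profile is $f$ and all players report truthfully.

**Definition 2.** A mechanism is **admissible** if the following hold for every $f$.

- *Incentive compatibility:* when the others are truthful, no misreport gives $i$ an expected reward above $U_i(f)$.
- *Nonnegativity:* $U_i(f)\ge0$ for all $i$.
- *No deficit:* $\sum_{i\in N}U_i(f)\le p(\pi(f),f)$.

Realized rewards may be negative, as they may be under SEVB and VCGEV. Our impossibility results use only this weak form of incentive compatibility. In the mechanism we construct, truthfulness is a dominant strategy.

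**Definition 3.** The **team share** of a mechanism is the largest $\rho$ such that
$$\sum_{i\in\pi(f)}U_i(f)\ge\rho\,v(N,f)\quad\text{for all }f.$$
The supremum over admissible mechanisms is $\rho^*(m,k,d)$.

Equal split with an optimal assignment is admissible, so $1/k\le\rho^*\le1$.

## The Limit of the Team Share

Our hard instances consist of teams whose members are useful only together.

**Example 1.** Let $d=3$, $N_1=\{1,2\}$ and $N_2=\{3,4\}$, and let $\eta$ be small. Player 1 takes time 2 with probability $\eta$, and player 3 takes time 1 with probability $\eta^2$. Player 2 takes time 1 with probability $z_1\eta^2$, and player 4 takes time 2 with probability $z_2\eta$. Otherwise, each takes time 4. Team $\{1,3\}$ succeeds with probability $\eta^3$, team $\{2,4\}$ with probability $z_1z_2\eta^3$, and the mixed teams with probability $O(\eta^4)$.

**Question 1.** *Can a positive share be guaranteed while paying only the assigned players?*

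In Example 1, start with large $z_1,z_2$ and lower them in turn for as long as $\{2,4\}$ stays assigned. At the end both players win narrowly, so each earns roughly her idle reward. This suggests a negative answer, which Proposition 1 confirms. Counting the idle rewards that are needed gives our first theorem.

**Theorem 1.** *If $d\ge2m-1$, then*
$$\rho^*(m,k,d)\le\frac{6m\ln(2k)}{(k-1)^{1/m}}.$$

We first generalize Example 1. An *array* $X$ of width $w$ has a row for each player and $w$ columns, with nonnegative rational entries. The *worth* of a team is
$$W_T(X)=\sum_c\prod_{i\in T}X_{ic}.$$
An array is a *duel* if at most two teams have positive worth and any two such teams are disjoint.

**Lemma 1.** *Let $w\ge2$ and $d\ge w^{m-1}+m-1$. An admissible mechanism with share at least $\rho>0$ induces a team $\bar\pi(X)$ and rewards $u_i(X)$ on arrays of width $w$, such that:*

- *(A1) $u_i(X)\ge0$ and $\sum_{i\in N}u_i(X)\le W_{\bar\pi(X)}(X)$;*
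- *(A2) $\sum_{i\in\bar\pi(X)}u_i(X)\ge\rho\max_TW_T(X)$ whenever $X$ is a duel;*
- *(A3) $u_i$ is convex in row $i$;*
- *(A4) if $i\notin\bar\pi(X)$, no change to row $i$ lowers $u_i$.*

The proof is in the appendix. It obtains $\bar\pi$ and $u_i$ as limits of the mechanism's assignments and rescaled expected rewards.

Fix a team $T_0$, the *incumbent*. Let $X^{-i}$ be $X$ with row $i$ set to zero, and call $h_i(X)=u_i(X^{-i})$ the *idle reward* of $i$.

Let $T=\{i_1,\dots,i_m\}$, with $i_g\in N_g$, be a team disjoint from $T_0$. A *challenge* by $T$ is a family of arrays $X(z)$, $z\in\mathbb Q_{\ge0}^m$, with two properties.

- Each entry is a constant or one of the variables $z_g$, and $z_g$ occurs only in row $i_g$.
- $T_0$ has worth $1$, $T$ has worth $P(z)=z_1\cdots z_m$, and all other teams have worth $0$.

**Lemma 2.** *Assume (A1)–(A4) with $0<\rho\le1$, and let $X(z)$ be a challenge by $T$.*

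*(a) The assigned team is $T_0$ or $T$. It is $T_0$ if $P(z)<\rho$, and $T$ if $P(z)>1/\rho$. For $i\in T$ we have $0\le h_i(X(z))\le1$, and $u_i(X(z))=h_i(X(z))$ whenever $T_0$ is assigned.*

*(b) Let $\lambda\in(0,1)$ be rational. If $T_0$ is assigned when $z_g$ is replaced by $\lambda z_g$, then*
$$u_{i_g}(X(z))\le h_{i_g}(X(z))+(1-\lambda)P(z).$$

*(c) Fix rationals $\delta\in(0,\rho/m]$ and $Z>0$ with $1/\rho<Z^m\le2/\rho$, and put*
$$A=\{Z(1-\delta)^j:\ j\in\mathbb Z,\ 0\le j\le\delta^{-1}\ln(2/\rho^2)\}.$$
*Then some $z\in A^m$ satisfies $\sum_{i\in T}h_i(X(z))\ge\rho-m\delta$.*

*Proof.* (a) By (A1) and (A2), the team assigned in a duel has at least $\rho$ times the largest worth. This gives the claims about the assignment. In $X(z)^{-i}$ only $T_0$ has positive worth, so $i$ is unassigned there and $0\le h_i\le1$. If $i$ is also unassigned in $X(z)$, applying (A4) in both directions gives $u_i=h_i$.

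(b) Let $\psi(y)$ be the value of $u_{i_g}$ when $z_g$ is replaced by $yz_g$. The function $\psi$ is convex, and $0\le\psi(y)\le\max\{1,yP(z)\}$. For rational $y>1$,
$$\frac{\psi(1)-\psi(\lambda)}{1-\lambda}\le\frac{\psi(y)-\psi(\lambda)}{y-\lambda}\le\frac{\max\{1,yP(z)\}}{y-\lambda}.$$
Let $y\to\infty$. By (a), $\psi(\lambda)=h_{i_g}(X(z))$, and the claim follows.

(c) Start at $z=(Z,\dots,Z)$, where $T$ is assigned. While some coordinate can be multiplied by $1-\delta$ with $T$ remaining assigned, do so. After $j$ steps we have $\rho\le P(z)\le(2/\rho)e^{-\delta j}$. Hence the process stops, and it stops in $A^m$. At the final point, (b) applies to every coordinate, so
$$\rho\max\{1,P(z)\}\le\sum_{i\in T}u_i(X(z))\le\sum_{i\in T}h_i(X(z))+m\delta P(z).$$
The idle rewards thus total at least $(\rho-m\delta)\max\{1,P(z)\}\ge\rho-m\delta$. ∎

*Proof of Theorem 1.* Consider an admissible mechanism with share $\rho\ge1/k$, and apply Lemma 1 with $w=2$. For each of the $(k-1)^m$ teams $T$ disjoint from $T_0$, define a challenge $X_T(z)$. The first column has ones in the rows of $T_0$, the second has $z_1,\dots,z_m$ in the rows of $T$, and all other entries are zero.

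We claim that for any finite set $A$ and any choice of points $z^T\in A^m$, some team $T$ satisfies
$$\sum_{i\in T}h_i(X_T(z^T))\le\frac{m|A|^{m-1}}{k-1}.\tag{1}$$
Fix a group $g$, the members of $T$ outside $N_g$, and their coordinates of $z$. The array $X_T(z)^{-i_g}$ is then the same for all $k-1$ choices of $i_g$. By (A1), their idle rewards in this array total at most $1$. For each $g$ there are $(k-1)^{m-1}|A|^{m-1}$ ways to fix these data. So the left sides of (1), summed over all teams, total at most $m(k-1)^{m-1}|A|^{m-1}$. This proves the claim.

Now take $\delta=1/\lceil2m/\rho\rceil$, so that $\rho/(3m)\le\delta\le\rho/(2m)$. Take $A$ and the points $z^T$ from Lemma 2(c). Then $|A|\le(6m/\rho)\ln(2/\rho)$, and the left side of (1) is at least $\rho/2$. Therefore
$$k-1\le\frac{2m}{\rho}|A|^{m-1}\le\Big(\frac{6m}{\rho}\ln\frac2\rho\Big)^m.$$
The theorem follows because $\ln(2/\rho)\le\ln(2k)$. ∎

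The same instances show what a mechanism must give up in order to approach this bound.

**Proposition 1.** *Let $d\ge2m-1$ and consider an admissible mechanism.*

*(a) If it never pays an unassigned player, its share is $0$.*

*(b) If it always assigns an optimal team, its share is at most $m/(k-1)$.*

*(c) If every assigned player receives at least $\rho'v(N,f)$ in expectation, then $\rho'\le1/(k-1)$.*

*Proof.* We may assume that the share $\rho$ is positive. Each hypothesis passes to the limit in Lemma 1.

(a) All idle rewards in a challenge are zero. This contradicts Lemma 2(c) for $\delta<\rho/m$.

(b) Take a rational $\lambda\in(0,1)$ and $z=(1/\lambda,\dots,1/\lambda)$. Every challenger is assigned at $z$, and loses when any coordinate is multiplied by $\lambda^{m+1}$. Lemma 2(b) and (1), with $|A|=1$, give
$$\rho P(z)\le\frac m{k-1}+m(1-\lambda^{m+1})P(z).$$
Let $\lambda\to1$.

(c) Fix the challenger's members outside $N_1$ and set $z_2=\dots=z_m=1$. Some $i\in N_1\setminus T_0$ has idle reward at most $1/(k-1)$, and we complete the team with her. Starting from a large $z_1$, multiply it by $1-\delta$ for as long as she stays assigned. At the last such value, Lemma 2(b) gives $\rho'\max\{1,z_1\}\le1/(k-1)+\delta z_1$. Let $\delta\to0$. ∎

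## Truthful Rewards with Seeded Prices

**Question 2.** *Can the bound of Theorem 1 be approached without lotteries?*

It can, up to logarithmic factors, when $m$ and $d$ are fixed. We use the identity of the player on the first task in place of a random seed. Fix $\gamma\in(1,2]$ and put
$$R=\lceil2k^{1/m}\rceil,\qquad K=R\lceil1+\ln k\rceil,\qquad J=\lceil4mK\log_2R\rceil,\qquad \ell=\binom{d-1}{m-1}.$$
Note that $J=O(mk^{1/m}\log^2k)$.

We begin with rules that choose one player from a group. For a nonempty set $H$, the *cube* on $H$ is the graph whose vertices are the subsets of $H$. An edge of *direction* $i$ joins $L$ and $L\triangle\{i\}$.

**Lemma 3.** *The cube on $H$ has perfect matchings $M_{H,1},\dots,M_{H,R}$ such that each vertex $L$ is matched to a subset of itself in at most $\lceil R|L|/|H|\rceil$ of them.*

A *rule* is a pair $(\nu,b)\in\{0,\dots,K-1\}\times\{1,\dots,R\}$. It acts on a nonzero vector $q\in[0,1]^{N_g}$ as follows.

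- The *price* $\theta$ is the largest number of the form $\gamma^{j+\nu/K}$, $j\in\mathbb Z$, that does not exceed $\max_iq_i$.
- Put $H=\{i:q_i\ge\theta\}$ and $L=\{i\in H:q_i<\gamma^{1/K}\theta\}$.
- The *winner* is the direction of the edge of $M_{H,b}$ at $L$.
- The rule is *tight* at $q$ if the winner belongs to $L$.

At $q=0$, the price is $0$, the winner is a fixed player, and the rule is not tight. In all cases, the winner's entry is at least $\theta$ and every entry is at most $\gamma\theta$.

**Lemma 4.** *Let $q$ and $q'$ differ only in entry $i$, and fix a rule.*

*(a) If $i$ wins at $q$ with price $\theta>0$ and $q_i'\ge\theta$, then $i$ wins at $q'$ with price at least $\theta$.*

*(b) If the price is higher at $q'$ than at $q$, then $i$ wins at $q'$.*

*(c) At any vector, at most $2K$ of the $KR$ rules are tight.*

*Proof.* (b) The next price above $\theta>0$ is $\gamma\theta$, which exceeds every entry of $q$. If $\theta=0$, then $q=0$. In both cases $H=\{i\}$ at $q'$.

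(a) If $q_i'\ge\gamma\theta$, the price rises and (b) applies. Otherwise, the price and $H$ are unchanged. The set $L$ either stays the same or becomes $L\triangle\{i\}$, and these two vertices share their matching edge.

(c) Let $q\ne0$, and write $H_\nu,L_\nu$ for the sets under shift $\nu$. The $K$ prices are distinct powers of $\gamma^{1/K}$, so the sets $L_\nu$ are disjoint. Rank the players by decreasing $q_i$. Each member of $L_\nu$ has rank at most $|H_\nu|$, so
$$\sum_\nu\frac{|L_\nu|}{|H_\nu|}\le\sum_{j=1}^k\frac1j\le1+\ln k.$$
By Lemma 3, at most $R(1+\ln k)+K\le2K$ rules are tight. ∎

Call the players in $N_1$ *leaders*. Each leader will carry one rule for every other group.

**Lemma 5.** *There are rules $r(a,g)$, for $a\in N_1$ and $2\le g\le m$, with the following property. For any sets $\mathcal B_2,\dots,\mathcal B_m$ of at most $2K$ rules each, fewer than $J$ leaders $a$ satisfy $r(a,g)\in\mathcal B_g$ for all $g$.*

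Lemmas 3 and 5 are proved in the appendix. The matchings and the rules $r(a,g)$ are fixed before any report is made.

A *schedule* $s=(s_1,\dots,s_m)$ is a vector of positive integers with sum $d$. There are $\ell$ schedules. Let $F_i(t)$ be the reported probability that $E_i\le t$.

> **Milestones with Seeded Prices (MSP)**
>
> **Assignment.** For each leader $a$, schedule $s$ and group $g\ge2$, apply rule $r(a,g)$ to the vector $(F_i(s_g))_{i\in N_g}$. Let $i_g(a,s)$ be the winner and $\theta_g(a,s)$ the price. Select the pair $(a^*,s^*)$ with the highest score
> $$\Phi(a,s)=F_a(s_1)\prod_{g\ge2}\theta_g(a,s),$$
> breaking ties by a fixed order. Call its score $\Phi^*$. Assign $a^*$ and the players $i_g(a^*,s^*)$.
>
> **Rewards of leaders.** Leader $a$ is *flagged* if, for some schedule, all $m-1$ of her rules are tight.
> - An unflagged leader receives $0$.
> - A flagged leader $a\ne a^*$ receives $\Phi^*/(m\ell J)$.
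> - If $a^*$ is flagged, she receives $\mathbf 1[E_{a^*}\le s_1^*]\prod_{g\ge2}\theta_g(a^*,s^*)/(m\ell J)$.
>
> **Reward of $i\in N_g$, $g\ge2$.** Hold the other reports fixed. For each pair $(a,s)$, consider the reports of $i$ under which $(a,s)$ is selected, $i_g(a,s)=i$ and $\theta_g(a,s)>0$. Let $\kappa_i(a,s)$ be the infimum of $\theta_g(a,s)$ over these reports, or $1$ if there are none. Put $\Psi_i(a,s)=F_a(s_1)\prod_{g'\ne1,g}\theta_{g'}(a,s)$. Contract $(a,s)$ pays
> $$\frac{\Psi_i(a,s)}{2m}\Big(\mathbf 1[E_i\le s_g]-\kappa_i(a,s)\Big).$$
> Player $i$ receives the contract with the highest expected value under her report, provided that this value is positive. Otherwise she receives $0$.

**Theorem 2.** *For all $m,k\ge2$, $d\ge m$ and $\gamma\in(1,2]$, MSP is admissible and truthful reporting is a dominant strategy. The assigned team succeeds with probability at least $v(N,f)/(\gamma^{m-1}\ell)$, and the team share is at least*
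$$\frac{\ln\gamma}{m\,\gamma^{m-1}\ell^2J}.$$

*Proof.* **The rewards are observable.** We must show that a player $i\in N_g$, $g\ge2$, who receives a contract $(a,s)$ is assigned. Its value is positive, so $F_i(s_g)>\kappa_i(a,s)$. Hence there is a report $\hat f_i$ under which $(a,s)$ is selected and $i$ wins in it at a price $\theta$ with $0<\theta<F_i(s_g)$.

Change $\hat f_i$ to her actual report. By Lemma 4(a), she is still $i_g(a,s)$, and the score of $(a,s)$ does not fall. If another pair is now selected, its score must have risen. Its price in group $g$ has then risen, and $i$ is its winner by Lemma 4(b). In both cases $i$ is assigned.

**Incentives.** The contracts available to a non-leader do not depend on her report, and they involve only her own execution time. Reporting truthfully gives her the best of them, or zero if that is better.

Prices and flags do not depend on the leaders' reports. An unflagged leader is therefore indifferent. A flagged leader's expected reward is $1/(m\ell J)$ times the score of the selected pair, evaluated with her true distribution and the others' reports. Her true report maximizes this score. All expected rewards under truthful reporting are nonnegative.

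From now on, suppose that all reports are truthful.

**Success probability.** Each assigned player in a group $g\ge2$ meets her milestone $s_g^*$ with probability at least her price. Hence $p(\pi(f),f)\ge\Phi^*$.

Every successful outcome is bounded coordinatewise by some schedule. So an optimal team meets all milestones of some schedule with probability at least $v(N,f)/\ell$. Each price is at least $1/\gamma$ times the largest entry in its group, which gives
$$\Phi^*\ge\frac{v(N,f)}{\gamma^{m-1}\ell}.\tag{2}$$

**No deficit.** Contract $(a,s)$ has expected value at most
$$\frac{\Psi_i(a,s)F_i(s_g)}{2m}\le\frac{\gamma\,\Phi(a,s)}{2m}\le\frac{\Phi^*}m.$$
In each group $g\ge2$, only the assigned player can be paid. By Lemmas 4(c) and 5, each schedule flags fewer than $J$ leaders, so the leaders receive at most $\Phi^*/m$ in total. The total expected reward is thus at most $\Phi^*\le p(\pi(f),f)$.

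**Share.** Assume $v(N,f)>0$, so that $\Phi^*>0$. If all rules of $a^*$ are tight at $s^*$, then she is flagged and receives $\Phi^*/(m\ell J)$ in expectation.

Otherwise, some assigned $i\in N_g$, $g\ge2$, has $F_i(s_g^*)\ge\gamma^{1/K}\theta_g(a^*,s^*)$. Her actual report shows that $\kappa_i(a^*,s^*)\le\theta_g(a^*,s^*)$. So her expected reward is at least
$$\frac{(\gamma^{1/K}-1)\Phi^*}{2m}\ge\frac{\Phi^*\ln\gamma}{2mK}.$$
Since $J\ge2K$ and $\ln\gamma<1$, the team receives at least $\Phi^*\ln\gamma/(m\ell J)$ in both cases. Now apply (2). ∎

Taking $\gamma=2$ matches Theorem 1 up to a factor of $O(\log^3k)$, for fixed $m$ and $d\ge2m-1$. When $d=m$ we have $\ell=1$, and a value of $\gamma$ near $1$ makes the assignment nearly optimal.

## Equal Split under Long Deadlines

The guarantee of MSP deteriorates as $d$ grows. This section shows that every admissible mechanism eventually loses its advantage over equal split.

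**Theorem 3.** *For all $m,k\ge2$ and $\varepsilon>0$, there is $d_0(m,k,\varepsilon)$ such that for every $d\ge d_0$,*
$$1/k\le\rho^*(m,k,d)\le1/k+\varepsilon.$$

We will construct challenges in which the idle rewards barely depend on $z$. To do so, we surround the column $(z_1,\dots,z_m)$ with decoy columns that add no worth. We use the following result.

**Hales–Jewett theorem (1963).** *For every finite set $\Omega$ and every $C$, there is $b$ with the following property. For any colouring of $\Omega^b$ with $C$ colours, there are a nonempty set $I\subseteq\{1,\dots,b\}$ and fixed letters outside $I$ such that the words obtained by writing one common letter in all positions of $I$ have the same colour.*

Fix a finite alphabet $\Sigma$ containing $0$. A *block* is a matrix over $\Sigma$ with $m$ rows. A *template* is a matrix $G$ with $m$ rows such that:

- each entry in row $g$ is a constant from $\Sigma$ or the variable $z_g$;
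- one column is $(z_1,\dots,z_m)$;
- every other column contains the constant $0$.

Substituting $z\in\Sigma^m$ gives a block $G(z)$. A colouring *ignores* a row if its value does not depend on that row.

**Lemma 6.** *For all $0\le j\le m$ and $b,C\ge1$, there are widths $w_1,\dots,w_b$ with the following property. For $1\le c\le b$ and $1\le g\le j$, let $\chi_{c,g}$ be a $C$-colouring of sequences of $b$ blocks with these widths, which ignores row $g$ of block $c$. Then there are templates $G_1,\dots,G_b$ with these widths such that*
$$\chi_{c,g}\big(G_1(z^1),\dots,G_b(z^b)\big)$$
*does not depend on $z^c\in\Sigma^m$, for all $c$ and $g$ and all values of the other arguments.*

*Proof.* The case $j=0$ is trivial, with all widths equal to $1$. We alternate two steps.

**From one block to many, for fixed $j$.** Let $\omega(C)$ be a width that works for $b=1$ and $C$ colours. Define $w_b,w_{b-1},\dots,w_1$, in this order, by
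$$w_c=\omega(C^{Q_c}),\qquad Q_c=|\Sigma|^{m(c-1+w_{c+1}+\dots+w_b)}.$$
Choose the templates in the opposite order. Given $G_1,\dots,G_{c-1}$, colour a block $Y$ of width $w_c$ by the list of values
$$\chi_{c,g}\big(G_1(z^1),\dots,G_{c-1}(z^{c-1}),Y,Y_{c+1},\dots,Y_b\big).$$
The list runs over all $Q_c$ choices of $z^1,\dots,z^{c-1}$ and $Y_{c+1},\dots,Y_b$. For each $g\le j$, this is a $C^{Q_c}$-colouring that ignores row $g$. The one-block case gives a template $G_c$ on which all these lists are constant, as required.

**From many blocks for $j$ to one block for $j+1$.** Take $b$ from the Hales–Jewett theorem for $\Omega=\Sigma^m$ and $C$ colours. Take widths $w_1,\dots,w_b$ from the statement for $j$, $b$ and $C^b$. We show that the width $w_1+\dots+w_b$ works.

Let $\chi_1,\dots,\chi_{j+1}$ be $C$-colourings of blocks of this width, where $\chi_g$ ignores row $g$. View a block as $b$ consecutive smaller blocks. Let $D_c$ be the operation that sets row $j+1$ to zero in all smaller blocks except the $c$-th. For $g\le j$, the colouring
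$$\tilde\chi_g=(\chi_g\circ D_1,\dots,\chi_g\circ D_b)$$
has $C^b$ colours and ignores row $g$. Apply the statement for $j$ with $\chi_{c,g}=\tilde\chi_g$ for every $c$. We obtain templates for which each $\tilde\chi_g(G_1(z^1),\dots,G_b(z^b))$ is constant.

Next, apply the Hales–Jewett theorem to the colouring
$$(z^1,\dots,z^b)\mapsto\chi_{j+1}\big(G_1(z^1),\dots,G_b(z^b)\big).$$
Put $z^c=z$ for $c\in I$, and use the fixed letters elsewhere. Pick $c_0\in I$ and apply $D_{c_0}$. Call the resulting matrix $G(z)$.

The $c_0$-th smaller block of $G$ is the template $G_{c_0}$, and every column outside it has a zero in row $j+1$. So $G$ is a template. For $g\le j$, the colour $\chi_g(G(z))$ is a component of $\tilde\chi_g$ and is therefore constant. The colour $\chi_{j+1}(G(z))$ is constant by the choice of $I$, because $D_{c_0}$ changes only the row that $\chi_{j+1}$ ignores. ∎

*Proof of Theorem 3.* Put $\rho=1/k+\varepsilon$; we may assume $\rho\le1$. Choose a rational $\delta>0$ with $2m\delta<\varepsilon$. Take $A$ from Lemma 2(c) and put $\Sigma=A\cup\{0\}$. Take widths from Lemma 6 with $j=m$, $b=k-1$ and $C=\lfloor1/\delta\rfloor+1$. Set
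$$w=1+w_1+\dots+w_{k-1},\qquad d_0=w^{m-1}+m-1.$$
None of these choices depends on the mechanism.

Suppose that for some $d\ge d_0$ an admissible mechanism has share at least $\rho$, and apply Lemma 1. Partition $N$ into teams $T_0,\dots,T_{k-1}$. From blocks $Y_1,\dots,Y_{k-1}$, build an array as follows. One column has ones in the rows of $T_0$. Block $Y_c$ occupies the rows of $T_c$ and its own $w_c$ columns. All remaining entries are zero.

Let $i$ be the member of $T_c$ in $N_g$, and let $\chi_{c,g}$ be the value of $\lfloor\min\{h_i,1\}/\delta\rfloor$ at this array. By the definition of $h_i$, this colouring ignores row $g$ of block $c$. Lemma 6 gives templates $G_1,\dots,G_{k-1}$.

Let $X_c(z)$ be the array with block $G_c(z)$ in position $c$ and $G_{c'}(0)$ in every other position $c'$. Each column is supported on a single team of the partition, so all mixed teams have worth zero. The definition of a template gives $T_c$ worth $P(z)$ and gives the other challengers worth zero. Thus $X_c(z)$ is a challenge by $T_c$. Moreover, $X^0=X_c(0)$ is the same array for every $c$.

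By Lemma 2(c), there is $z\in A^m$ with $\sum_{i\in T_c}h_i(X_c(z))\ge\rho-m\delta$. For $i\in T_c$, the numbers $h_i(X_c(z))$ and $h_i(X^0)$ lie in $[0,1]$ and have the same colour. They therefore differ by less than $\delta$. At $X^0$ the incumbent is assigned, so Lemma 2(a) gives
$$\sum_{i\in T_c}u_i(X^0)=\sum_{i\in T_c}h_i(X^0)\ge\rho-2m\delta\qquad(1\le c\le k-1).$$
By (A2), the incumbent receives at least $\rho$ at $X^0$. By (A1),
$$1\ge\rho+(k-1)(\rho-2m\delta).$$
Hence $\rho\le1/k+2m\delta<1/k+\varepsilon$, a contradiction. ∎

## The Cost of the Shapley Value

We now return to the overpayment of SEVB. Call a deterministic mechanism a *$(\beta,B)$-Shapley mechanism*, where $0<\beta\le1$, if it is incentive compatible, has nonnegative expected rewards, and satisfies the following for every $f$.

- The assigned team succeeds with probability at least $\beta v(N,f)$.
- Its total expected reward is at least the sum of its members' Shapley values in $v(\cdot,f)$.
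- The total expected reward of all players is at most $Bv(N,f)$.

**Corollary 1.** *Let $d\ge2m-1$. Every $(\beta,B)$-Shapley mechanism satisfies:*

*(a) $B\ge\beta^2(k-1)^{1/m}/(12m\ln(2k))$;*

*(b) $B\ge\beta^2(k-1)/(2m)$, if $\beta=1$ or if every assigned player receives at least her own Shapley value;*

*(c) $B\ge\beta^2k/4$, if $d\ge d_0(m,k,1/k)$.*

*Conversely, for $\beta=2^{1-m}/\ell$ there is such a mechanism with $B=O(m^22^m\ell^2k^{1/m}\log^2k)$.*

*Proof.* Multiply all rewards by $\beta/B$. The mechanism becomes admissible, so the construction of Lemma 1 gives (A1), (A3) and (A4). In that construction the rescaled games converge to $S\mapsto\max_{T\subseteq S}W_T(X)$, and their Shapley values converge with them.

Consider a duel in which the assigned team has worth $P>0$ and the other team has worth $Q\ge0$. By linearity and symmetry, each assigned player has Shapley value
$$\frac1m\Big(\frac{\min\{P,Q\}}2+\max\{P-Q,0\}\Big)\ge\frac P{2m}.$$
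Since $P\ge\beta\max\{P,Q\}$, property (A2) holds with $\rho=\beta^2/(2B)$. Under the individual guarantee in (b), each assigned player receives at least $\rho/m$ times the largest worth.

The proofs of Theorem 1, Proposition 1(b, c) and Theorem 3 use the reward guarantees only on duels. They give (a), (b) and (c), respectively. For (a), the case $\rho<1/k$ is immediate.

For the converse, take MSP with $\gamma=2$ and divide its rewards by the share bound in Theorem 2. The team then receives at least $v(N,f)$. This covers its Shapley values, which are nonnegative and total at most $v(N,f)$. ∎

## Conclusion

We have bounded how much of a project's value a deterministic truthful mechanism without deficit can guarantee to its workers. For fixed $m$ and $d\ge2m-1$, the best share is $k^{-1/m}$ up to logarithmic factors. Beating order $1/k$ requires paying some idle players, sometimes assigning a suboptimal team, and guaranteeing the team as a whole rather than each member. As the deadline grows with $m$ and $k$ fixed, the best share falls to the $1/k$ of equal split.

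Several questions remain open. We have no matching upper bound for $m\le d<2m-1$. For $d>m$, we do not know whether the exponent $1/m$ can be attained with nearly optimal assignments. The deadline $d_0$ in Theorem 3 is enormous, and we have not studied the running time of MSP.

## Appendix: Proofs

*Proof of Lemma 1.* Number the columns $0,\dots,w-1$ and define times
$$t_{g,c}=1+c\,w^{g-2}\quad(g\ge2),\qquad t_{1,c}=d-\sum_{g\ge2}t_{g,c}.$$
The bound on $d$ puts all these times in $\{1,\dots,d-1\}$, and for each $g$ they are distinct. By uniqueness of base-$w$ expansions, $\sum_gt_{g,c_g}=d$ if and only if $c_1=\dots=c_m$.

For an array $X$ and a sufficiently small $\eta>0$, define a profile $f^\eta(X)$. Player $i\in N_g$ takes time $t_{g,c}$ with probability $X_{ic}\eta^{d-t_{g,c}}$, and takes time $d+1$ with the remaining probability. A team outcome with total time $t\le d$ has probability $\eta^{md-t}$ times a product of entries of $X$. Hence
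$$p(T,f^\eta(X))=\eta^{(m-1)d}\big(W_T(X)+O(\eta)\big).$$
(Keeping only the leading power of a small parameter is the degeneration device of Bini (1980).)

By nonnegativity and no deficit, $U_i(f^\eta(X))/\eta^{(m-1)d}$ stays bounded as $\eta\to0$ for each $X$. There are countably many arrays and finitely many teams. A diagonal argument therefore gives one sequence $\eta\to0$ along which, for every $X$, these ratios converge and $\pi(f^\eta(X))$ is eventually constant. Call the limits $u_i(X)$ and $\bar\pi(X)$. Properties (A1) and (A2) follow by taking limits.

For a fixed report, $i$'s expected reward is affine in her true distribution. By incentive compatibility, $U_i(\cdot,f_{-i})$ is the maximum of these affine functions, so it is convex, as in Rochet (1987). Since $f_i^\eta(X)$ is affine in row $i$, property (A3) follows for rational convex combinations.

Finally, suppose that $i\notin\pi(f)$. Her time is then unobserved, so any true type of $i$ can obtain $U_i(f)$ by reporting $f_i$. Hence $U_i(f_i',f_{-i})\ge U_i(f)$ for all $f_i'$. Taking limits gives (A4). ∎

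*Proof of Lemma 3.* The cube is bipartite by the parity of $|L|$. We build a network that carries flow from the even vertices to the odd ones. Join a source to every even vertex, and every odd vertex to a sink, by arcs of capacity $R$. At each vertex $L$, route the cube edges that join $L$ to its subsets through one auxiliary node. Attach this node to $L$ by an arc of capacity $\lceil R|L|/|H|\rceil$. Cube edges have unlimited capacity.

Sending $R/|H|$ along each cube edge is feasible and saturates all source and sink arcs. The capacities are integers, so an integral flow does the same. Its values on the cube edges define an $R$-regular bipartite multigraph, in which at most $\lceil R|L|/|H|\rceil$ edges join $L$ to its subsets. By König's edge-colouring theorem, an $R$-regular bipartite multigraph splits into $R$ perfect matchings. ∎

*Proof of Lemma 5.* Choose all rules $r(a,g)$ independently and uniformly. It suffices to consider sets $\mathcal B_g$ of size exactly $2K$. The number of choices of these sets is
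$$\binom{KR}{2K}^{m-1}\le(eR/2)^{2K(m-1)}\le R^{4K(m-1)}<2^J.$$
For a fixed choice, each leader has all her rules in these sets with probability $(2/R)^{m-1}\le k^{-(m-1)/m}$, independently of the other leaders. The number of such leaders is binomial with mean $\mu\le k^{1/m}\le K/2$. Since $J\ge8K$, this number reaches $J$ with probability at most $(e\mu/J)^J\le2^{-J}$. By the union bound, some choice of rules works for all the sets. ∎
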